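\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Efficient estimation of a volatility threshold in ergodic continuous-time autoregressions of order two and higher from high-frequency observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the continuous-time threshold autoregression of order $p\ge2$, whose drift and volatility switch at an unknown level. The process, but none of its derivatives, is observed on $[0,T]$ with step $\Delta=T/N$. We assume that the two volatilities differ, that there is a stationary law with all moments, that the initial state has a density, and that $N^\kappa\le T\le N^{1/2-\kappa}$ for some $\kappa>0$. We prove that the threshold is then a regular parameter: local asymptotic normality holds with speed $\sqrt{T\log T}/\Delta$ and an explicit Fisher information. The logarithm comes from the crossings made at nearly zero velocity, which asymptotically carry all the information. We construct an estimator that needs no knowledge of the other coefficients, attains the local asymptotic minimax bound, and gives Gaussian confidence intervals. We also show that, at every order, the equation is well posed from all starting points except possibly one.
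\end{abstract}

\noindent\textbf{AMS 2020:} primary: 62M05; secondary: 62F12; 60H10.

\section{Introduction}

Let $p\ge2$. The continuous-time threshold autoregression of order $p$, or CTAR($p$), is the process $X$ whose state vector $Z_t=(X_t,X_t',\dots,X_t^{(p-1)})$ satisfies
\begin{equation}\label{eq:sde}
\begin{split}
\mathrm dX^{(i)}_t&=X^{(i+1)}_t\vd t,\qquad 0\le i\le p-2,\\
\mathrm dX^{(p-1)}_t&=\big(b(X_t)-a(X_t)\cdot Z_t\big)\vd t+\sigma(X_t)\vd W_t .
\end{split}
\end{equation}
Here $W$ is a Brownian motion, and the coefficients switch at a threshold $r\in\RR$:
\[
(a,b,\sigma)(x)=(a_+,b_+,\sigma_+)\ind{x\ge r}+(a_-,b_-,\sigma_-)\ind{x<r},
\]
with $a_\pm\in\RR^p$, $b_\pm\in\RR$ and $\sigma_\pm>0$. For $p=1$ this would be the threshold Ornstein--Uhlenbeck process of Mazzonetto and Pigato \cite{MP}. For $p=2$ it is a randomly forced oscillator whose stiffness, friction and temperature change at $r$.

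The limit theorems of \cite{MP} take $r$ as known. When those authors estimate it numerically on interest rates, they find that the likelihood places it where the volatility jumps. This raises the question of how precisely a volatility jump locates the threshold of a CTAR process, and how to attach a confidence interval to it. We answer this question for all orders $p\ge2$, in the following setting.

We observe $X_0,X_\Delta,\dots,X_{N\Delta}$ and put $T=N\Delta$. We assume that $\sigma_+\ne\sigma_-$, that the process has a stationary law with all moments, that $Z_0$ has a density, and that
\begin{equation}\label{eq:sampling}
N^{\kappa}\le T\le N^{1/2-\kappa}\qquad\text{for some }\kappa>0 .
\end{equation}
This is the polynomial form of the conditions $T\to\infty$, $T\Delta\to0$ used in \cite{MP}. We prove that the model is locally asymptotically normal (LAN) in $r$, with rate
\begin{equation}\label{eq:rate}
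\varphi_N=\frac{\Delta}{\sqrt{T\log T}}
\end{equation}
(Theorem~\ref{th:lan}). We then give an explicit estimator which is asymptotically normal and efficient when all the other coefficients are unknown (Theorem~\ref{th:est}).

The location of a jump is usually a non-regular parameter, with a Poisson-type limit. Here it is regular because the path is differentiable. A crossing of $r$ at velocity $v$ changes the variance of the noise somewhere inside a sampling interval. Moving the threshold by $h$ moves this instant by $h/(v\Delta)$ steps, and the law of the neighboring observations responds smoothly. The crossing therefore carries Fisher information of order $(v\Delta)^{-2}$. By Rice's formula, crossings with velocity in $\mathrm dv$ occur at a rate proportional to $|v|\vd v$ for small $v$. The total information is thus of order $T\Delta^{-2}\int\mathrm dv/|v|$, and the integral is cut off only by the slowest crossing in the sample, for which $|v|\approx T^{-1/2}$.

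We do not treat thresholds that affect only the drift, nor horizons outside \eqref{eq:sampling}.

\paragraph{Literature review.}
Higher-order CTAR models were introduced and fitted to data in \cite{TY,BH}. Existence and stability for constant $\sigma$ are studied in \cite{STB}. Brockwell and Williams \cite{BW} construct the process with switching volatility for $p=2$, by a time change that is specific to this order. We know of no such result for $p\ge3$, and prove one in Theorem~\ref{th:process}. Estimation of the autoregressive coefficients is considered in \cite{BDY}. To our knowledge, neither the optimal rate nor a limit law was known for the threshold of a discretely observed CTAR process of order $p\ge2$.

More is known at order one. With a given threshold, the drift is estimated from discrete data in \cite{MP,HX}. From a continuous record, a drift threshold is estimated with speed $T$ and a non-Gaussian limit \cite{Kut,SC}. The work closest to ours concerns the threshold of oscillating Brownian motion. Brutsche and Rohde \cite{BR} prove that its maximum likelihood estimator has speed $N$ on a fixed horizon, with a Poisson-type limit. Brutsche, Hahn and Rohde \cite{BHR} treat growing horizons, again with a Poisson-type limit. In discrete time, a discontinuous threshold autoregression gives speed $N$ and a compound Poisson limit \cite{Chan}, whereas a Gaussian limit appears when there is no jump \cite{CT}.

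A logarithmically divergent Fisher information is a classical source of $\sqrt{n\log n}$ speeds for independent samples \cite{Woo,IH}. To handle the unobserved derivatives, we squeeze the experiment between a richer and a poorer one. This idea is due to Gloter and Gobet \cite{GG}, who used it for integrated diffusions with smooth coefficients.

\paragraph{Outline.}
Section~\ref{sec:main} contains the results on the process and on its likelihood. Section~\ref{sec:est} presents the estimator and the confidence intervals. The proofs are in Appendix~\ref{sec:proofs}.

\section{The process and its likelihood}\label{sec:main}

\subsection{Existence and stationary law}

Let $z_*=(r,0,\dots,0)$ and $E=\RR^p\setminus\{z_*\}$. Our stability assumption is
\begin{equation}\label{eq:S}
\text{$Z$ has an invariant probability $\mu$ on $E$ with finite moments of all orders.}\tag{S}
\end{equation}

\begin{theorem}\label{th:process}
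Let $p\ge2$.
\begin{enumerate}[i)]
\item For every starting point in $E$, equation \eqref{eq:sde} has a pathwise unique strong solution. It never reaches $z_*$, and $X$ visits $r$ finitely many times in each bounded time interval.
\item The transition probabilities $P_t(z,\cdot)$, $z\in E$, have densities bounded by $C(t\wedge1)^{-p^2/2}$, with $C$ independent of $t$ and $z$.
\end{enumerate}
Suppose in addition that \eqref{eq:S} holds.
\begin{enumerate}[i)]\setcounter{enumi}{2}
\item For every $z\in E$, $P_t(z,\cdot)\to\mu$ in total variation. The law $\mu$ has a bounded positive density $\pi$, which decays faster than any power of $|z|$. The density $q$ of $(X,X')$ under $\mu$ has a continuous and positive version on $\RR^2$.
\end{enumerate}
\end{theorem}

\begin{remark}[When \eqref{eq:S} holds]
Condition \eqref{eq:S} holds if the two linear regimes have a common quadratic Lyapunov function. An example is $a_+=a_-$ stable, with $b_\pm$ and $\sigma_\pm$ arbitrary. For $p=2$ it also holds whenever all entries of $a_\pm$ are positive. Indeed, write $a=(a_1,a_2)$, and for small $\delta>0$ take
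\[
\mathsf H(x,v)=\tfrac12v^2+\delta xv+\int_0^x\big((a_1(y)+\delta a_2(y))y-b(y)\big)\vd y .
\]
The drift of $\mathsf H(Z_t)$ is $-(a_2-\delta)v^2-\delta a_1x^2+\delta bx+\sigma^2/2$. In both cases all moments of $Z_t$ stay bounded. By item ii), the time averages of the laws of $Z_t$, $t\ge1$, are then relatively weakly compact in $L^1$, and any limit point is invariant.
\end{remark}

\subsection{Local asymptotic normality}

Let $\cS$ be the space of cardinal splines of degree $p-1$. These are the functions of class $C^{p-2}$ on $\RR$ that are polynomials of degree at most $p-1$ between consecutive integers. Define
\begin{equation}\label{eq:K}
K(u)=\sup\Big\{s(u)^2:\ s\in\cS,\ \ \sigma_-^2\int_{-\infty}^us^2+\sigma_+^2\int_u^\infty s^2\le1\Big\}.
\end{equation}
This function is positive, continuous and $1$-periodic. Set
\begin{equation}\label{eq:I}
I=\frac{(\sigma_+^2-\sigma_-^2)^2}{2}\;q(r,0)\int_0^1K(u)^2\vd u .
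\end{equation}

We fix $a_\pm,b_\pm,\sigma_\pm$ and a Lebesgue density for $Z_0$, which is independent of $W$. We write $\PP_\rho$ for the law of the process with threshold $\rho$, and $\PP^N_\rho$ for the corresponding law of $(X_{k\Delta})_{0\le k\le N}$. Condition \eqref{eq:S} is required only at the threshold $r$.

\begin{theorem}\label{th:lan}
Let $p\ge2$ and $\sigma_+\ne\sigma_-$, and assume \eqref{eq:S} and \eqref{eq:sampling}.
\begin{enumerate}[i)]
\item There are functions $S_N$ of the observations such that, under $\PP_r$, $S_N\to\cN(0,I)$ in law and, for every convergent sequence $h_N\to h$,
\[
\log\frac{\mathrm d\PP^N_{r+h_N\varphi_N}}{\mathrm d\PP^N_r}=hS_N-\frac{h^2}2I+o_\PP(1).
\]
\item Let $w\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $G\sim\cN(0,1/I)$. Every sequence of estimators $\check r_N$, even one that uses the true $a_\pm,b_\pm,\sigma_\pm$, satisfies
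\begin{equation}\label{eq:minimax}
\lim_{A\to\infty}\liminf_{N\to\infty}\sup_{|\rho-r|\le A\varphi_N}\EE_\rho\, w\Big(\frac{\check r_N-\rho}{\varphi_N}\Big)\ge\EE\, w(G).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Order two]
For $p=2$, let $e(t)=(1-t,t)^\top$. Then, for $0\le u\le1$,
\[
K(u)=e(u)^\top\Big(\sigma_-^2\int_0^uee^\top+\sigma_+^2\int_u^1ee^\top+\frac1{\sqrt{12}}\operatorname{diag}(\sigma_-^2,\sigma_+^2)\Big)^{-1}e(u).
\]
Indeed, the least value $c$ of $\int_0^\infty s^2$ among linear splines with $s(0)=1$ solves $c=\min_y\{(1+y+y^2)/3+cy^2\}$, so that $c=1/\sqrt{12}$.
\end{remark}

\section{Threshold estimation and confidence intervals}\label{sec:est}

Put $\ell=\log N$ and
\[
x_k=X_{k\Delta},\qquad d_k=x_k-x_{k-1},\qquad U_k(\rho)=\frac{\rho-x_k}{d_k}.
\]
Thus $U_k(\rho)$ is the number of steps needed to reach $\rho$, as predicted by linear extrapolation. We use the normalized $p$-th differences and the cardinal B-spline,
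\[
D_k=\Delta^{\frac12-p}\sum_{j=0}^p(-1)^{p-j}\binom pjx_{k+j},\qquad
\Lambda(t)=\sum_{j=0}^p(-1)^{p-j}\binom pj\frac{(j-t)_+^{p-1}}{(p-1)!}.
\]
The function $\Lambda$ is positive on $(0,p)$ and zero elsewhere. For $\theta=(\rho,s_-,s_+)$, let $c_\theta(x)=s_-\ind{x<\rho}+s_+\ind{x\ge\rho}$. The true value is $\theta_0=(r,\sigma_-^2,\sigma_+^2)$.

\paragraph{Preliminary estimator.}
Let $n=\lfloor N/\ell\rfloor$. Let $\tilde\theta=(\tilde r,\tilde s_-,\tilde s_+)$ minimize
\[
\sum_{k=1}^n\big(D_k^2-g_k(\theta)\big)^2,\qquad\text{where}\quad g_k(\theta)=\int_0^p\Lambda(t)^2c_\theta(x_k+d_kt)\vd t,
\]
over the points of $N^{-3}\mathbb Z^3$ in $[-\ell,\ell]\times[1/\ell,\ell]^2$.

\paragraph{Windows around the crossings.}
Let $m=\lceil\ell\rceil$, $M=2m+1$ and $\eta_1=T^{-1/2}\ell^6$. Scan the indices $n+p\le k\le N-M$ in increasing order. If
\begin{equation}\label{eq:open}
m-1\le U_k(\tilde r)\le m+1\qquad\text{and}\qquad|d_k|\ge\Delta\eta_1,
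\end{equation}
open a window at $k$ and resume the scan at $k+M$. Let $\cW$ be the set of indices at which a window opens.

\paragraph{Final estimator.}
Let $\phi^\circ(t)=(\Lambda(t-i))_{0\le i\le M-p}$. For $k\in\cW$, define
\begin{gather*}
\lambda_k=\Big(\int_0^M\phi^\circ(t)\phi^\circ(t)^\top c_{\tilde\theta}(x_k+d_kt)\vd t\Big)^{-1}\phi^\circ(U_k(\tilde r)),\\
Y_k=\sum_{i=0}^{M-p}\lambda_{k,i}D_{k+i},\qquad K_k=\lambda_k\cdot\phi^\circ(U_k(\tilde r)).
\end{gather*}
The estimator and its observed information are
\begin{equation}\label{eq:est}
\hat r_N=\tilde r+\frac{\sum_{k\in\cW}(Y_k^2-K_k)/|d_k|}{(\tilde s_--\tilde s_+)\sum_{k\in\cW}K_k^2/d_k^2},
\qquad
\hat I_N=\frac{(\tilde s_+-\tilde s_-)^2}2\sum_{k\in\cW}\frac{K_k^2}{d_k^2}.
\end{equation}
We set $\hat r_N=\tilde r$ if the denominator vanishes. The construction uses only the data, $\Delta$ and $p$.

\begin{theorem}\label{th:est}
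Let $p\ge2$ and $\sigma_+\ne\sigma_-$, and assume \eqref{eq:S} and \eqref{eq:sampling}. Let $r_N=r+O(\varphi_N)$ be deterministic, for instance $r_N=r$. Under $\PP_{r_N}$:
\begin{enumerate}[i)]
\item $(\hat r_N-r_N)/\varphi_N\to\cN(0,1/I)$ in law. Consequently $\hat r_N$ attains equality in \eqref{eq:minimax}.
\item $\varphi_N^2\hat I_N\to I$ in probability, and $\hat I_N^{1/2}(\hat r_N-r_N)\to\cN(0,1)$ in law.
\end{enumerate}
\end{theorem}

In particular, $\hat r_N\pm1.96\,\hat I_N^{-1/2}$ is an asymptotic $95\%$ confidence interval, and not knowing the other coefficients costs nothing asymptotically.

\begin{remark}[The slow crossings carry the information]
Fix $0<\alpha<1/2$, and keep in \eqref{eq:est} only the windows with $|d_k|\le\Delta T^{-\alpha}$. There are $O_\PP(T^{1-2\alpha})$ of them, a vanishing fraction of all crossings. By Lemma~\ref{lem:lln} below, this multiplies the limit of $\varphi_N^2\hat I_N$ by $1-2\alpha$, and the rest of the proof is unchanged. The resulting estimator has asymptotic efficiency $1-2\alpha$. The same lemma shows that the crossings faster than any fixed positive velocity contribute nothing to $I$.
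\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

We write $V=X'$, $\beta(z)=b(z_1)-a(z_1)\cdot z$ and $\mathsf M_t=\int_0^t\sigma(X_s)\vd W_s$. The martingale $\mathsf M$ is a Brownian motion run at a speed between $\min\sigma_\pm^2$ and $\max\sigma_\pm^2$. The filtration is $(\cF_t)$. The constants $c,C>0$ may change from line to line.

\subsection{Proof of Theorem~\ref{th:process}}

\emph{Step 1 (construction up to $z_*$).}
Start at $z\in E$. By Taylor's formula, the first nonzero coordinate of $z-z_*$ determines the sign of $X_t-r$ for small $t>0$. Any solution must therefore follow the linear equation of that side until its next visit to $r$. Iterating gives a pathwise unique strong solution, until it reaches $z_*$ or the visits to $r$ accumulate. By linear growth, $Z$ has a finite limit at a finite accumulation time. By Rolle's theorem, this limit is $z_*$.

\medskip
\emph{Step 2 (duality, and proof of i).}
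The \emph{dual equation} is \eqref{eq:sde} with the sign of every $\mathrm dt$ term reversed. We denote its solution by $\hat Z$. Changing the sign of every second coordinate brings it back to the form \eqref{eq:sde}. Hence whatever we prove without \eqref{eq:S} holds for it too. We show that $z_*$ is not reached from almost every starting point and that, for Borel $f,g\ge0$,
\begin{equation}\label{eq:dual}
\int f(z)\,\EE_z\,g(Z_t)\vd z=\int g(z)\,\EE_z\Big[f(\hat Z_t)\,e^{\int_0^ta_p(\hat X_s)\vd s}\Big]\vd z,
\end{equation}
where $a_p$ is the last coordinate of $a$.

Replace $a,b,\sigma$ by smooth, uniformly bounded functions that agree with them for $|x-r|\ge1/j$. Multiply the resulting drift by $\chi(z/j)$, where $\chi$ is a smooth cutoff, and call the product $\beta_j$. Since $p\ge2$, the derivative $\partial_p\beta_j$ is bounded uniformly in $j$, and the diffusion coefficient does not depend on $z_p$. The adjoint of the smoothed generator is therefore the smoothed dual generator plus the potential $-\partial_p\beta_j$. The Feynman--Kac formula gives \eqref{eq:dual} for the smoothed equations, with this potential in place of $a_p$.

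In particular, if the initial density $f$ is continuous with compact support, the density at time $t$ is at most $e^{Ct}\|f\|_\infty$, uniformly in $j$. The laws are tight, and every limit obeys the same bound. So the limit spends no time on $\{z_1=r\}$, and it solves \eqref{eq:sde}.

Suppose that this limit reaches $z_*$ before time $t$. With conditional probability at least $1/2$, it then stays for a time $\delta$ in the box
\[
\{z:|(z-z_*)_i|\le C\delta^{p-i+1/2},\ 1\le i\le p\},
\]
whose volume is $C\delta^{p^2/2}$. Comparing expected occupation times, the probability of reaching $z_*$ before $t$ is at most $C_t\delta^{p^2/2-1}$. It is therefore zero. Step~1 now identifies the limit. The same applies to the dual equation, and \eqref{eq:dual} follows by letting $j\to\infty$.

From an arbitrary $z\in E$, the solution agrees with a linear process up to a time $\tau_1>0$. On $\{\tau_1>s\}$ the law of $Z_s$ is absolutely continuous, so $z_*$ is not reached on this event. Letting $s\to0$ proves i).

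\medskip
\emph{Step 3 (proof of ii).}
By the Markov property it suffices to take $t\le t_0$, with $t_0$ small. Let $J_i=(t-t/i,\ t-t/(i+1)]$ for $i\ge1$. Let $\nu$ be the first $i$ such that $X$ does not visit $r$ during $J_i$. We claim that $\PP_z(\nu\ge i)\le Ce^{-ci}$, uniformly in $z$ and $t$.

Consider $n_0$ consecutive intervals with indices at least $n_0$, and let $J$ be their union. Their lengths lie in $[\delta,4\delta]$ for some $\delta$. Suppose that each of them contains a visit. By Rolle's theorem, every coordinate of $Z-z_*$ vanishes somewhere in any $p$ consecutive intervals. Let $\omega$ be the modulus of continuity of $\mathsf M$ on $J$ at lag $4p\delta$. For $t_0$ small, \eqref{eq:sde} gives first $\sup_J|Z-z_*|\le C(\omega+\delta)$, and then
\[
\sup_{s,s'\in J}|\mathsf M_s-\mathsf M_{s'}|\le C(\omega+|J|),
\]
with $C$ independent of $n_0$. Conditionally on the past, the left side is of order $\sqrt{|J|}\ge\sqrt{n_0\delta}$, while $\omega$ is of order $\sqrt{\delta\log n_0}$ and $|J|\le\sqrt{t_0|J|}$. For $n_0$ large and $t_0$ small, the inequality has conditional probability at most $1/2$. The claim follows.

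The event $\{\nu\ge i\}$ is known at the left end of $J_i$. On $\{\nu=i\}$, the process follows one of the two linear equations during $J_i$. Their Gaussian transition densities are at most $C|J_i|^{-p^2/2}$. By \eqref{eq:dual}, the remaining time increases the supremum of a density by a bounded factor. Thus the density of $Z_t$ is at most
\[
C\sum_{i\ge1}e^{-ci}\big(i(i+1)/t\big)^{p^2/2}\le Ct^{-p^2/2}.
\]

\emph{Step 4 (convergence to $\mu$).}
Let $z$ lie in one of the two open half-spaces. The corresponding linear process is equivalent in law to an integrated Brownian motion. Conditioned on any endpoint in the same half-space, it stays in that half-space with positive probability, by the Gaussian support theorem. With positive probability it also hits $r$ transversally before time $t/2$, and $Z$ then enters the other half-space. A starting point in $E$ with $z_1=r$ enters a half-space at once. Together with ii), this shows that every $P_t(z,\cdot)$ is equivalent to Lebesgue measure. Doob's theorem \cite{KS} states that mutually equivalent transition probabilities converge in total variation to the invariant probability, if there is one.

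\medskip
\emph{Step 5 (the stationary density).}
By ii) and Step~4, $\pi$ is bounded and almost everywhere positive. By \eqref{eq:dual}, we may choose the version
\begin{equation}\label{eq:pi}
\pi(z)=\EE_z\Big[\pi(\hat Z_1)\,e^{\int_0^1a_p(\hat X_s)\vd s}\Big]>0 .
\end{equation}
If $z_j\to z\in E$, the laws of $\hat Z$ started at $z_j$ are tight. By ii), every limit spends no time on $\{z_1=r\}$ and solves the dual equation. By uniqueness, the laws converge. So the right side of \eqref{eq:pi} is continuous when $\pi$ is replaced there by a continuous function with compact support. Approximating $\pi$ in $L^1$ and using ii), we find that $\pi$ is continuous on $E$.

For $p=2$ the argument also covers $z_*$, because uniqueness in law holds there by the time change of \cite{BW}. Indeed, in the clock $\int\sigma^2(X)\vd t$, the pair $(\int_r^X\sigma^2,V)$ is an integrated Brownian motion with a measurable drift of linear growth, and Girsanov's theorem applies.

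Gronwall's lemma, applied backward in time, bounds $|z|$ by $C(1+|\hat Z_1|)$ plus a variable with Gaussian tails. Hence \eqref{eq:pi} and ii) give
\[
\pi(z)\le C\mu\{z':|z'|>c|z|\}+Ce^{-c|z|^2}.
\]
This decays faster than any power of $|z|$. The assertions on $q$ follow, by dominated convergence when $p\ge3$. \qed

\subsection{The crossings of the threshold}

From now on \eqref{eq:S} and \eqref{eq:sampling} hold, and $N$ is large. Let
\[
R=N^{\kappa/20},\quad \eta_0=T^{-1/2}\ell^{-1/4},\quad v_k=V_{k\Delta},\quad u_k=\frac{r-x_k}{\Delta v_k},\quad \eps_k=\frac{\sqrt\Delta}{|v_k|}.
\]
Since $\log T\asymp\ell$ and $T\Delta\le N^{-2\kappa}$,
\begin{equation}\label{eq:scales}
R^{10}\sqrt\Delta/\eta_0\to0,\qquad R^{10}T\Delta\ell\to0,\qquad \varphi_N/(\Delta\eta_0)\to0 .
\end{equation}
As $\pi>0$, the law $\PP_r$ is absolutely continuous with respect to the stationary law. To prove convergence in probability under $\PP_r$, we may therefore assume $Z_0\sim\mu$.

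Let $G_N$ be the event on which:
\begin{enumerate}[(a)]
\item on $[0,T]$, $|Z_t|\le R$, and $|V_t-V_s|\le R\sqrt\Delta$ whenever $|t-s|\le\ell^2\Delta$;
\item no $k\le N$ satisfies both $|v_k|<\eta_0$ and $|x_k-r|\le\Delta T^{-1/2}$;
\item $|x_0-r|\ge\sqrt\Delta$ and $|x_N-r|\ge\sqrt\Delta$.
\end{enumerate}
Then $\PP_r(G_N)\to1$. Property (a), even with $R/2$ in place of $R$, follows from the moments of $\mu$, Gronwall's lemma and the modulus of continuity of $\mathsf M$. By the bounds on $\pi$, (b) fails with stationary probability at most $CN\eta_0\Delta T^{-1/2}=C\ell^{-1/4}$, and (c) with probability at most $C\sqrt\Delta$.

On $G_N$, if $|v_k|\ge\eta_0$ and $|u_k|\le\ell^2$, then $k$ is more than $\ell^2$ steps away from $0$ and $N$. Moreover, for $|i|\le\ell^2/2$,
\begin{equation}\label{eq:linear}
\frac{v_{k+i}}{v_k},\ \frac{d_{k+i}}{\Delta v_k}=1+O(R\eps_k),\qquad
u_{k+i},\ U_{k+i}(r)=u_k-i+O(R^2\eps_k).
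\end{equation}
These errors tend to zero uniformly. By (b), the condition $|v_k|\ge\eta_0$ is automatic when $|u_k|$ or $|U_k(r)|$ is bounded by a constant.

\begin{lemma}\label{lem:lln}
Let $f$ be bounded and Borel, with compact support. Let $\eta=\eta(N)$ satisfy $\log(1/\eta)/\log T\to\alpha\in[0,1/2]$. For either sign, in $\PP_r$-probability,
\[
\frac1{T\log T}\sum_{k=0}^N\frac{f(u_k)}{v_k^2}\ind{\pm v_k\ge\eta}\longrightarrow\alpha\,q(r,0)\int f .
\]
The first $o(N)$ terms contribute $o_\PP(1)$.
\end{lemma}

\begin{proof}
Take $f\ge0$, the sign $+$ and $Z_0\sim\mu$. Each term has mean
\[
\Delta\iint_{v\ge\eta}f(u)\,q(r-u\Delta v,v)\,\frac{\mathrm dv}{v}\vd u=\Delta\log T\,\Big(\alpha\,q(r,0)\int f+o(1)\Big).
\]
This proves the convergence of the means, the last assertion, and the case $\alpha=0$.

Let $\alpha>0$. Restrict the summand to the states with $T^{-\alpha+\delta}\le v\le1$ and $|z|\le L$, and, if $p\ge3$, with $|z_3|\ge1/L$. By the same computation and the bounds on $\pi$, the normalized sum changes little in $L^1$ when $\delta$ is small and $L$ is large. Call the restricted summand $\psi(Z_{k\Delta})$. Then
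\[
\psi\le CT^{1-2\delta},\qquad\int\psi(z)\vd z\le C\Delta\ell .
\]
Let $\zeta_i=\sum_{k\Delta\in[i,i+1)}\psi(Z_{k\Delta})$. It remains to show that $\sum_{i\le T}(\zeta_i-\EE\zeta_i)=o_\PP(T\ell)$.

We first prove that
\begin{equation}\label{eq:cluster}
\sup_{z:\ \psi(z)>0}\PP_z\Big(\sum_{0\le k\Delta\le1}\psi(Z_{k\Delta})>T\Big)\to0 .
\end{equation}
Let $t_1=T^{\delta-1}$ if $p=2$, and $t_1=1/\ell$ if $p\ge3$. By Theorem~\ref{th:process}.ii), the terms with $k\Delta\ge t_1$ have total mean at most $C\ell\,t_1^{1-p^2/2}=o(T)$. With probability tending to one, only boundedly many earlier terms are nonzero, for the following reasons.
\begin{itemize}
\item If $p=2$, then $\sqrt{t_1}=o(v)$, so $V/v\in[1/2,2]$ on $[0,t_1]$. The path leaves the support of $\psi$ after boundedly many steps.
\item If $p\ge3$, then $|X''|\in[1/(2L),2L]$ on $[0,2t_1]$, so $X-r$ has at most two zeros there. Each nonzero term lies within boundedly many steps of a zero or of time $0$.
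\end{itemize}
Since $\psi\le CT^{1-2\delta}$, this proves \eqref{eq:cluster}.

The excess $(\zeta_i-T)_+$ is at most the sum of those terms of $\zeta_i$ which, added to all the later terms, exceed $T$. The Markov property and \eqref{eq:cluster} give $\EE(\zeta_i-T)_+=o(\ell)$, uniformly in $i$.

Let $\bar\zeta_i=\zeta_i\wedge T$, so that $\EE\bar\zeta_i^2\le CT\ell$, and fix $j\ge2$. The variables $\bar\zeta_i-\EE[\bar\zeta_i|\cF_{i-j}]$ are orthogonal at lags larger than $j$. Their sum has second moment at most $C_jT^2\ell=o(T^2\ell^2)$. Finally, by Theorem~\ref{th:process}.ii), the density of $P_t(z,\cdot)-\mu$ is bounded by $C\|P_{t-1}(z,\cdot)-\mu\|_{TV}$. Hence
\[
\EE\big|\EE[\zeta_i|\cF_{i-j}]-\EE\zeta_i\big|\le C\ell\int\|P_{j-1}(z,\cdot)-\mu\|_{TV}\,\mu(\mathrm dz).
\]
The integral tends to zero as $j\to\infty$, which completes the proof.
\end{proof}

\subsection{The law of the data in one window}

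In this subsection the process starts from a state $z$ with $|z|\le R$. We write
\[
x=z_1,\quad v=z_2,\quad u=\frac{r-x}{\Delta v},\quad\eps=\frac{\sqrt\Delta}{|v|},\quad
\xi_t=\frac{X^{(p-1)}_{t\Delta}-z_p}{\sqrt\Delta}.
\]
Note that $\sqrt\Delta\le R\eps$. The constants here do not depend on the threshold $r$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
X_{t\Delta}=\sum_{i=0}^{p-1}z_{i+1}\frac{(t\Delta)^i}{i!}+\Delta^{p-\frac12}\int_0^t\frac{(t-s)^{p-1}}{(p-1)!}\vd\xi_s .
\end{equation}
In particular, $D_i=\int\Lambda(t-i)\vd\xi_t$.

Let $M\le3\ell$. By Gronwall's lemma, $\sup_{t\le M\Delta}|Z_t-z|$ is sub-Gaussian with scale $C\sqrt{M\Delta}$. So, outside an event of probability $e^{-c\ell^2}$,
\begin{equation}\label{eq:osc}
\sup_{t\le M\Delta}|V_t-v|\le\ell^2\sqrt\Delta .
\end{equation}

\begin{lemma}\label{lem:mom}
Let $s$ be a function on $[0,M]$ with $\|s\|_\infty+\|s\|_2\le C$. Put
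\[
Y=\int_0^Ms\vd\xi,\qquad\Gamma=\int_0^Ms(t)^2\sigma^2(x+\Delta vt)\vd t .
\]
Then $\EE e^{cY^2}\le2$. Moreover:
\begin{enumerate}[i)]
\item if $|x-r|\ge2M\Delta(|v|\vee\eta_0)$, then $|\EE Y^2-\Gamma|\le R^3\Delta$;
\item if $|v|\ge\eta_0$, then $|\EE Y^2-\Gamma|\le R^3\eps$ and $\operatorname{Var}(Y^2)=2\Gamma^2+o(1)$, uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar W_t=W_{t\Delta}/\sqrt\Delta$. Then $Y=Y'+Y''$, where
\[
Y'=\int_0^Ms(t)\sigma(X_{t\Delta})\vd\bar W_t,\qquad Y''=\sqrt\Delta\int_0^Ms(t)\beta(Z_{t\Delta})\vd t .
\]
These terms are sub-Gaussian, with scales $C$ and $CR\sqrt{M\Delta}$. The event where \eqref{eq:osc} fails contributes less than any power of $1/N$ to the moments below.

In case i), the path does not reach $r$ when \eqref{eq:osc} holds. So $\EE Y'^2$ equals $\Gamma$ up to a negligible error. Since $Y'$ is centered, we may subtract $\beta(z)$ from $\beta(Z_{t\Delta})$ in $\EE[Y'Y'']$, which is then $O(M\Delta)$. Also $\EE Y''^2=O(R^2M\Delta)$.

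In case ii), when \eqref{eq:osc} holds, $\sigma(X_{t\Delta})\ne\sigma(x+\Delta vt)$ is possible only for $|t-u|\le M\ell^2\eps$. It\^o's isometry gives $\EE Y'^2=\Gamma+O(\ell^3\eps)$. The terms involving $Y''$ are $O(R\sqrt{M\Delta})$. Moreover, $Y$ is within $o(1)$ in $L^2$ of the Gaussian variable $\int s(t)\sigma(x+\Delta vt)\vd\bar W_t$. By the sub-Gaussian bound the same holds in $L^4$.
\end{proof}

Now fix an integer $m\ge p+1$, and let $M=2m+1$. The entries of $\phi(t)=(\Lambda(t-i))_{-p<i<M}$ form a basis of the restrictions of $\cS$ to $[0,M]$. By \eqref{eq:taylor} and its derivatives, given $z$, the vector
\[
F=\int_0^M\phi(t)\vd\xi_t
\]
is in affine bijection with $(X_\Delta,\dots,X_{(M-1)\Delta},Z_{M\Delta})$. Define
\[
\Sigma_\pm(u)=\int_0^M\phi(t)\phi(t)^\top\big(\sigma_\mp^2\ind{t<u}+\sigma_\pm^2\ind{t\ge u}\big)\vd t .
\]
We write $H^2(P,Q)=1-\int\sqrt{\mathrm dP\,\mathrm dQ}$ for the squared Hellinger distance.

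The crossing time depends on the noise that the data measure. The next lemma shows that it can be replaced by its prediction $u$ at a cost quadratic in $\eps$, which is small enough to be summed over all crossings.

\begin{lemma}\label{lem:hell}
If $\pm v\ge\eta_0$ and $u\in[1,M-1]$, then
\[
H^2\big(\mathrm{Law}(F),\ \cN(0,\Sigma_\pm(u))\big)\le C_mR^4\eps^2 .
\]
\end{lemma}

\begin{proof}
Constants may depend on $m$. By Girsanov's theorem, setting $\beta=0$ costs at most $CR^2\Delta\le CR^4\eps^2$ in relative entropy, and hence in $H^2$. So assume $\beta=0$. Let $\sigma_1$ and $\sigma_2$ be the volatilities before and after the crossing.

\emph{Step 1 (a representation of the solution).}
Let $S=\sigma_1^2u+\sigma_2^2/2$. Let $\omega=(B,\tilde B)$ consist of independent Brownian motions on $[0,S]$ and $[0,1]$, and use the supremum norm. For $\tau$ close to $u$, put $t_\tau=\tau+(S-\sigma_1^2\tau)/\sigma_2^2$, which is close to $u+1/2$. Define
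\[
\xi^\tau_t=\begin{cases}
B(\sigma_1^2t),&0\le t\le\tau,\\
B(\sigma_1^2\tau+\sigma_2^2(t-\tau)),&\tau\le t\le t_\tau,\\
B(S)+\sigma_2\sqrt{M-t_\tau}\;\tilde B\big(\frac{t-t_\tau}{M-t_\tau}\big),&t_\tau\le t\le M,
\end{cases}
\]
and
\[
L_\tau\omega=\phi(M)\xi^\tau_M-\int_0^M\phi'(t)\xi^\tau_t\vd t .
\]
For deterministic $\tau$, the map $L_\tau$ is linear and $L_\tau\omega\sim\cN(0,\Sigma_\pm(\tau))$.

Substitute $\xi_t=B(\sigma_1^2t)$ in \eqref{eq:taylor}. If $\|\omega\|\le C\ell$, then $(X_{t\Delta}-x)/(\Delta v)$ has derivative $1+O(\eps\ell)$ in $t$, and it depends on $\omega$ in a $C\eps$-Lipschitz way. It therefore equals $u$ at a unique time $\tau(\omega)$, which is a function of $B$, and
\begin{equation}\label{eq:tau}
|\tau(\omega)-u|\le C\eps\ell,\qquad|\tau(\omega)-\tau(\omega')|\le C\eps\|\omega-\omega'\| .
\end{equation}
The path driven by $\xi^{\tau(\omega)}$ is also monotone, so it does not cross $r$ again. Write the true $\xi$ as a time-changed Brownian motion, and rescale its increments after the intrinsic time $S$. This shows that $F$ can be coupled so as to equal $L_{\tau(\omega)}\omega$ outside an event of probability $e^{-c\ell^2}$.

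\emph{Step 2 (Lipschitz dependence on $\tau$).}
Change variables so that $B$ and $\tilde B$ are integrated in their own times. Then $L_\tau\omega$ consists of two kinds of terms. The first are the values $B(S)$ and $\tilde B(1)$, with weights that are smooth in $\tau$. The second are integrals of $B$ and $\tilde B$ against translates and dilates of $\phi'$, cut at $\sigma_1^2\tau$. Since $\phi'$ has bounded variation, these kernels are Lipschitz in $\tau$ with values in $L^1$. Hence
\begin{equation}\label{eq:Ltau}
|L_\tau\omega-L_{\tau'}\omega|\le C|\tau-\tau'|\,\|\omega\| .
\end{equation}

\emph{Step 3 (change of variables).}
Let $\Sigma=\Sigma_\pm(u)$ and $g=\Sigma^{-1/2}L_u\omega$, a standard Gaussian vector. Write $\omega=\omega^\perp+Ag$, where $\omega^\perp$ is independent of $g$ and $A$ is linear with $\|A\|\le C$. Fix $\omega^\perp$ with $\|\omega^\perp\|\le\ell$. For $|g|\le\ell$,
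\[
\Sigma^{-1/2}L_{\tau(\omega)}\omega=g+\Xi(g),\qquad\text{where}\quad\Xi(g)=\Sigma^{-1/2}(L_{\tau(\omega)}-L_u)\omega .
\]
By \eqref{eq:tau} and \eqref{eq:Ltau}, $|\Xi|\le C\eps\ell^2$ and $\Xi$ is $C\eps\ell$-Lipschitz. Extend $\Xi$ to the whole space by composing it with the projection on the ball $\{|g|\le\ell\}$. Then $g\mapsto g+\Xi(g)$ is a bi-Lipschitz bijection. At $y=g+\Xi(g)$, the density of the image law with respect to the standard Gaussian law is
\[
\frac{e^{(|y|^2-|g|^2)/2}}{\det(\mathrm{Id}+\nabla\Xi(g))}=\exp\big(O(\eps\ell^2(1+|y|))\big).
\]
So the two laws satisfy $H^2\le C\eps^2\ell^4$. We average over $\omega^\perp$, using the convexity of $H^2$. The discarded events have probability $Ce^{-c\ell^2}\le\Delta$.
\end{proof}

Let $K_{m,\pm}(u)=\phi(u)^\top\Sigma_\pm(u)^{-1}\phi(u)$. Define $\Sigma^\circ_\pm$ and $K^\circ_{m,\pm}$ in the same way, with $\phi^\circ$ in place of $\phi$.

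\begin{lemma}\label{lem:spline}
As $m\to\infty$, both $K_{m,\pm}(m+u)$ and $K^\circ_{m,\pm}(m+u)$ converge to $K(\pm u)$, uniformly for $|u|\le1$. They are bounded and Lipschitz in $(u,\sigma_-,\sigma_+)$, locally in $\sigma_\pm$ and uniformly in $m$.
\end{lemma}

\begin{proof}
By reflection it suffices to take the sign $+$. Each of these quantities is the maximum of $s(u)^2$ over the unit ball of a weighted $L^2$ space of splines. On each unit interval between knots,
\begin{equation}\label{eq:bern}
\|s\|_\infty+\|s'\|_\infty\le C\|s\|_2 .
\end{equation}
This gives the bounds and the Lipschitz property. It remains to prove pointwise convergence.

After a shift by $m$, $K^\circ_{m,+}$ is the supremum \eqref{eq:K} over the span of the translates of $\Lambda$ supported in $[-m,m+1]$. The integer translates of $\Lambda$ form a Riesz basis of $\cS\cap L^2$ \cite{Sch}, so this supremum increases to $K$. Similarly, $K_{m,+}$ is the supremum \eqref{eq:K} with the integrals restricted to $[-m,m+1]$. It decreases in $m$ and is at least $K$. A subsequence of its maximizers converges locally uniformly to a spline, which is admissible in \eqref{eq:K} by Fatou's lemma. So its limit is also $K$.
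\end{proof}

\subsection{Proof of Theorem~\ref{th:lan}}

We use a discrete-time form of the variation bound of \cite{KLS}.

\begin{lemma}\label{lem:kls}
Let $P$ and $Q$ be laws of a finite random sequence, with the same initial law. Let $\mathcal H$ be the sum, over the steps, of the squared Hellinger distances between their conditional laws given the past. For every $\delta\in(0,1)$,
\[
\|P-Q\|_{TV}\le2\sqrt{2\delta}+P(\mathcal H>\delta).
\]
\end{lemma}

\begin{proof}
Let $P'$ use the kernels of $Q$ as long as the running sum, including the current step, is at most $\delta$, and the kernels of $P$ afterwards. Backward induction gives $H^2(P,P')\le\delta$, so $\|P-P'\|_{TV}\le\sqrt{2\delta}$. Also $\|P'-Q\|_{TV}\le P'(\mathcal H>\delta)\le P(\mathcal H>\delta)+\sqrt{2\delta}$.
\end{proof}

\emph{Step 1 (a richer experiment).}
Fix $m\ge p+1$, let $M=2m+1$, and put $r_h=r+h_N\varphi_N$, with $r_0=r$. We build a \emph{record} of the path, starting from $Z_0$ at index $k=0$.
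\begin{itemize}
\item If $1\le k\le N-M$ and $U_k(r)\in[m-1,m+1]$, a window opens. We record the vector $F_k$ of that window, and move to $k+M$.
\item Otherwise we record $Z_{(k+1)\Delta}$, and move to $k+1$.
\end{itemize}
In this proof, $\cW$ denotes the set of indices at which these windows open. The record determines all the $x_k$, and the state at every index that it visits. Let $P_h$ be its law under $\PP_{r_h}$.

Define a second law $Q_h$ for the record, with the same initial law. Outside windows it uses the kernel of $P_0$. In a window it draws $F_k$ from $\cN(0,\Sigma_\pm(U_k(r_h)))$, where $\pm$ is the sign of $d_k$.

By \eqref{eq:linear}, on $G_N$ the sequence $U_k(r)$ decreases by $1+o(1)$ per step near each crossing. Hence every index $j$ with $|u_j|<2$ lies inside a window. For each $\delta>0$, the indices $k+m$, $k\in\cW$, include all $j$ with $u_j\in[\delta,1-\delta]$, and they all satisfy $u_{k+m}\in[-\delta,1+\delta]$. Put $w_k=\varphi_N/|d_k|$. By \eqref{eq:scales} and Lemma~\ref{lem:lln} with $\eta=\eta_0$, for continuous $f$ we obtain, in $P_0$-probability,
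\begin{equation}\label{eq:sum}
\max_{k\in\cW}w_k\to0,\qquad
\sum_{k\in\cW,\ \pm d_k>0}w_k^2\,f(U_k(r)-m)\to\frac{q(r,0)}2\int_0^1f .
\end{equation}

\emph{Step 2 (Hellinger distances).}
Let $\mathcal H_h$ be the sum in Lemma~\ref{lem:kls} for $P_h$ and $Q_h$. We bound it on $G_N$.

At a step outside windows, $|u_k|\ge2$. By (b), $|x_k-r|\ge2\Delta(|v_k|\vee\eta_0)$. By \eqref{eq:osc} and \eqref{eq:scales}, a path started from this state reaches the interval between $r$ and $r_h$ within one step with probability at most $e^{-c\ell^2}$. Until then, the solutions for the two thresholds coincide. These steps contribute at most $Ne^{-c\ell^2}$ in total.

In a window, apply Lemma~\ref{lem:hell} with threshold $r_h$. Replacing $(r_h-x_k)/(\Delta v_k)$ by $U_k(r_h)$ changes the covariance by $O(R\eps_k)$. The window therefore contributes at most $CR^4\eps_k^2$. By \eqref{eq:sum}, $\sum_{k\in\cW}\eps_k^2=O_\PP(T\Delta\ell)$. So \eqref{eq:scales} gives
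\begin{equation}\label{eq:Hh}
\mathcal H_h\to0\quad\text{in $P_0$-probability.}
\end{equation}
Taking $h_N=0$, Lemma~\ref{lem:kls} yields $\|P_0-Q_0\|_{TV}\to0$. Thus \eqref{eq:sum} and \eqref{eq:Hh} also hold under $Q_0$.

\medskip
\emph{Step 3 (LAN for the record).}
The derivative $\Sigma_\pm'(u)=\pm(\sigma_-^2-\sigma_+^2)\phi(u)\phi(u)^\top$ is Lipschitz on $[0,M]$ and has rank one. The score and the Fisher information of the family $\cN(0,\Sigma_\pm(u))$ are therefore
\begin{align*}
\mathsf s_\pm(u,F)&=\pm\tfrac12(\sigma_-^2-\sigma_+^2)\Big(\big(\phi(u)^\top\Sigma_\pm(u)^{-1}F\big)^2-K_{m,\pm}(u)\Big),\\
J_\pm(u)&=\tfrac12(\sigma_+^2-\sigma_-^2)^2K_{m,\pm}(u)^2 .
\end{align*}
The log-likelihood ratio between $u+\delta$ and $u$ equals $\delta\mathsf s_\pm-\delta^2J_\pm/2+\delta^2\chi+O(|\delta|^3)$, where $\chi$ is a centered quadratic form with bounded variance. The subvector $(D_i)_{0\le i\le M-p}$ of $F$ has a score $\mathsf s^\circ_\pm$ given by the same formula with $\phi^\circ$. This score is the conditional expectation of $\mathsf s_\pm$ given the subvector.

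Set
\[
S_{N,m}=\sum_{k\in\cW}\frac{\varphi_N}{d_k}\,\mathsf s_\pm(U_k(r),F_k),
\]
and define $S^\circ_{N,m}$ likewise with $\mathsf s_\pm^\circ$. The variable $S^\circ_{N,m}$ depends only on $x_0,\dots,x_N$. Under $Q_0$, both are sums of martingale differences, and the scores have bounded conditional moments of every order.

By \eqref{eq:sum} and the martingale central limit theorem \cite[Corollary~3.1]{HH}, the pair $(S_{N,m},S_{N,m}^\circ)$ converges in law to a centered Gaussian pair $(S_m,S_m^\circ)$. Its variances are some $I_m$ and $I_m^\circ$, and its covariance is $I^\circ_m$. By Lemma~\ref{lem:spline}, $I_m\to I$ and $I_m^\circ\to I$ as $m\to\infty$. Summing the expansion above, with $\delta=h_N\varphi_N/d_k$, gives
\[
\mathcal L_N:=\frac{\mathrm dQ_h}{\mathrm dQ_0}=\exp\Big(hS_{N,m}-\frac{h^2}2I_m+o_\PP(1)\Big).
\]
The limit law has mean one. So $\mathcal L_N$ is uniformly integrable, and $Q_h$ is contiguous to $Q_0$. Hence \eqref{eq:Hh} holds under $Q_h$. Lemma~\ref{lem:kls}, applied with $P=Q_h$, gives $\|P_h-Q_h\|_{TV}\to0$. In particular, $P_h$ is contiguous to $P_0$.

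\medskip
\emph{Step 4 (back to the observations).}
The likelihood ratio of the observations between $Q_h$ and $Q_0$ is $\EE_{Q_0}[\mathcal L_N|x_0,\dots,x_N]$. By the two total variation limits, it differs by $o_\PP(1)$ from the true ratio $\mathcal R_N(h_N)=\mathrm d\PP^N_{r_h}/\mathrm d\PP^N_r$.

The variable $\mathcal L_N^\circ=m\wedge\exp(hS^\circ_{N,m}-h^2I/2)$ is a function of the observations. Therefore, under $Q_0$,
\[
\EE\big|\EE[\mathcal L_N|x_0,\dots,x_N]-\mathcal L_N^\circ\big|\le\EE|\mathcal L_N-\mathcal L^\circ_N|
\longrightarrow\EE\big|e^{hS_m-h^2I_m/2}-m\wedge e^{hS_m^\circ-h^2I/2}\big| .
\]
The right side tends to zero as $m\to\infty$, since $\EE(S_m-S_m^\circ)^2=I_m-I_m^\circ\to0$. Thus, for every $\delta>0$,
\[
\lim_{m\to\infty}\limsup_{N\to\infty}\PP_r\Big(\big|\log\mathcal R_N(h_N)-hS^\circ_{N,m}+h^2I/2\big|>\delta\Big)=0 .
\]
Put $S_N=\log\mathcal R_N(1)+I/2$. Applying the last display to the constant sequence $1$ and to $h_N$ proves item i). Item ii) is the H\'ajek--Le Cam local asymptotic minimax theorem for LAN families \cite[Section~II.12]{IH}. \qed

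\subsection{Proof of Theorem~\ref{th:est}}

\begin{lemma}\label{lem:pilot}
With $\PP_r$-probability tending to one,
\[
|\tilde r-r|\le\Delta T^{-1/2}\ell^2\qquad\text{and}\qquad|\tilde s_\pm-\sigma_\pm^2|\le\sqrt\Delta .
\]
\end{lemma}

\begin{proof}
Let $\theta^*$ be the grid point nearest to $\theta_0$. On $G_N$, write $D_k^2=g_k(\theta^*)+\mathsf b_k+e_k$, where
\[
e_k=\big(D_k^2-\EE[D_k^2|\cF_{k\Delta}]\big)\ind{|Z_{k\Delta}|\le R}.
\]
We apply Lemma~\ref{lem:mom} with $s=\Lambda$ and $M=p$. If $|u_k|\ge2p$, property (b) puts us in case i), and $|\mathsf b_k|\le CR^3\Delta$. Otherwise $|v_k|\ge\eta_0$, and case ii) with \eqref{eq:linear} gives $|\mathsf b_k|\le CR^3\eps_k$. By Lemma~\ref{lem:lln},
\[
\sum_{k\le n}\mathsf b_k^2=O_\PP(R^6T\Delta\ell)=o_\PP(1).
\]

For a grid point $\theta$, the variable $\gamma_k(\theta)=g_k(\theta)-g_k(\theta^*)$ is $\cF_{k\Delta}$-measurable and bounded by $\ell$. Lemma~\ref{lem:mom} gives $\EE[e^{\lambda e_k}|\cF_{k\Delta}]\le e^{C\lambda^2}$ for $|\lambda|\le c$. Along each residue class of $k$ modulo $p$, the process
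\[
\exp\Big(\frac c\ell\sum_k\gamma_ke_k-C\frac{c^2}{\ell^2}\sum_k\gamma_k^2\Big)
\]
is thus a supermartingale. The grid has at most $N^{10}$ points. By a union bound, with probability tending to one, $\sum\gamma_ke_k\le\frac18\sum\gamma_k^2+C\ell^2$ for all of them.

At $\theta=\tilde\theta$, the least squares property gives $\sum\gamma_k^2\le2\sum\gamma_k(\mathsf b_k+e_k)$. On $G_N$ we also have $|g_k(\theta^*)-g_k(\theta_0)|\le1/N$. Consequently, with probability tending to one,
\begin{equation}\label{eq:ls}
\sum_{k\le n}\big(g_k(\tilde\theta)-g_k(\theta_0)\big)^2\le C\ell^2 .
\end{equation}

By the ergodic theorem and (a), any fixed nonempty open set contains at least $cn$ of the points $x_1,\dots,x_n$, with probability tending to one. Suppose that $\tilde r\ge r$; the other case is symmetric. The terms of \eqref{eq:ls} with $x_k<r-1$ give $|\tilde s_--\sigma_-^2|\le C\ell/\sqrt n$. Since $\sigma_+\ne\sigma_-$, the terms with $r+1<x_k<r+2$ then force $\tilde r\le r+3$. The terms with $x_k>r+4$ give $|\tilde s_+-\sigma_+^2|\le C\ell/\sqrt n$. This proves the second assertion. It also shows that \eqref{eq:ls} remains true with $\tilde s_\pm$ replaced by $\sigma_\pm^2$.

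By the ergodic theorem again, with probability tending to one there are at least $cn\Delta$ crossings with velocity in $[1,2]$ before time $n\Delta$. By \eqref{eq:linear}, each provides its own index $k$ with $|U_k(r)-p/2|\le2/3$ and $d_k\asymp\Delta$. The function $g_k$ is monotone in $\rho$, and $\Lambda$ is bounded below on $[p/2-5/6,\ p/2+5/6]$. Hence
\[
|g_k(\tilde r,\sigma_-^2,\sigma_+^2)-g_k(\theta_0)|\ge c\min(1,|\tilde r-r|/\Delta).
\]
Inserting this in \eqref{eq:ls} gives $|\tilde r-r|\le C\Delta\ell/\sqrt{n\Delta}\le C\Delta T^{-1/2}\ell^{3/2}$.
\end{proof}

We return to the windows of Section~\ref{sec:est}, with $m=\lceil\ell\rceil$, and again put $w_k=\varphi_N/|d_k|$. By \eqref{eq:open}, $\max_{k\in\cW}w_k\le\ell^{-6}$.

\medskip
\emph{Step 1 (the observed information).}
Work on $G_N$ and on the event of Lemma~\ref{lem:pilot}. Whenever $|d_k|\ge\Delta\eta_1$, we have $|U_k(\tilde r)-U_k(r)|\le\ell^{-4}$. So the description of the indices $k+m$ given before \eqref{eq:sum} still applies, with two exceptions: the first $2n$ indices, and the crossings with speed below $2\eta_1$. Both are negligible by Lemma~\ref{lem:lln}, because $\eta_0$ and $2\eta_1$ both correspond to $\alpha=1/2$.

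By Lemma~\ref{lem:spline}, $K_k=K(\pm u_{k+m})+o(1)$ uniformly in $k\in\cW$, where $\pm$ is the sign of $d_k$. Hence, in $\PP_r$-probability,
\begin{equation}\label{eq:info}
\sum_{k\in\cW}w_k^2\to q(r,0),\qquad\sum_{k\in\cW}w_k^2K_k^2\to q(r,0)\int_0^1K^2 .
\end{equation}

Lemma~\ref{lem:pilot} and \eqref{eq:info} concern only the observations. By contiguity they also hold under $\PP_{r_N}$. In particular, $\varphi_N^2\hat I_N\to I$.

Property (a) holds under $\PP_{r_N}$ as well, with probability tending to one. Indeed, the record used for Theorem~\ref{th:lan} contains the state at indices with bounded gaps. By contiguity of its laws, these states are bounded by $R/2$. Gronwall's lemma and the modulus of continuity of $\mathsf M$ then give (a).

\medskip
\emph{Step 2 (conditional means).}
From now on we work under $\PP_{r_N}$. We discard a window if, when it opens, property (a) or the conclusion of Lemma~\ref{lem:pilot} has already failed. This decision is $\cF_{k\Delta}$-measurable, and with probability tending to one no window is discarded.

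For $k\in\cW$, the spline $s_k=\lambda_k\cdot\phi^\circ$ is $\cF_{k\Delta}$-measurable. It satisfies
\[
Y_k=\int_0^Ms_k\vd\xi,\qquad s_k(U_k(\tilde r))=K_k=\int_0^Ms_k(t)^2c_{\tilde\theta}(x_k+d_kt)\vd t,
\]
where $\xi$ is started at time $k\Delta$. By Lemma~\ref{lem:spline} and \eqref{eq:bern}, $\|s_k\|_2+\|s_k\|_\infty+\|s_k'\|_\infty\le C$.

Apply Lemma~\ref{lem:mom}.ii). In $\Gamma$, replace $\Delta v_k$ by $d_k$ and $\sigma_\pm^2$ by $\tilde s_\pm$, at a cost $O(R^2\eps_k)$. The resulting variance profile differs from $c_{\tilde\theta}(x_k+d_kt)$ only for $t$ between $U_k(\tilde r)$ and $U_k(r_N)$. With $\delta_k=(r_N-\tilde r)/|d_k|$, we obtain
\begin{equation}\label{eq:mean}
\EE[Y_k^2|\cF_{k\Delta}]-K_k=(\tilde s_--\tilde s_+)K_k^2\delta_k+O(\delta_k^2+R^3\eps_k).
\end{equation}

We have $\max_k|\delta_k|\le2\ell^{-4}$. By \eqref{eq:info}, $\sum\delta_k^2=O_\PP(\ell^5)$ and $\sum\eps_k^2=O_\PP(T\Delta\ell)$. The Cauchy--Schwarz inequality then gives
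\[
\sum_{k\in\cW}w_k(\delta_k^2+R^3\eps_k)=O_\PP\big(\ell^{-3/2}+R^3\sqrt{T\Delta\ell}\big)=o_\PP(1).
\]

\emph{Step 3 (the central limit theorem).}
Insert \eqref{eq:mean} in \eqref{eq:est}. The term linear in $\delta_k$ cancels the error of $\tilde r$ exactly, and
\[
\frac{\hat r_N-r_N}{\varphi_N}
=\frac{\sum_{k\in\cW}w_k\big(Y_k^2-\EE[Y_k^2|\cF_{k\Delta}]\big)+o_\PP(1)}{(\tilde s_--\tilde s_+)\sum_{k\in\cW}w_k^2K_k^2}.
\]
The windows open at stopping times and do not overlap, so the sum in the numerator is a martingale. By Lemma~\ref{lem:mom} and \eqref{eq:info}, its predictable variation is
\[
\sum_{k\in\cW}w_k^2\big(2K_k^2+o(1)\big)\to2\,q(r,0)\int_0^1K^2 .
\]
The sum of the conditional fourth moments of its increments is at most $C\sum w_k^4=o_\PP(1)$. The martingale central limit theorem gives a centered Gaussian limit for $(\hat r_N-r_N)/\varphi_N$, with variance
\[
\frac{2}{(\sigma_+^2-\sigma_-^2)^2\,q(r,0)\int_0^1K^2}=\frac1I .
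\]
Since $r_N=r+O(\varphi_N)$ was arbitrary, the convergence is uniform over $|\rho-r|\le A\varphi_N$ for each $A$. This gives equality in \eqref{eq:minimax}. Item ii) follows from Step~1 and Slutsky's lemma. \qed

\end{document}
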